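# Cause-Effect Inference in Location-Scale Noise Models: The Price of Not Knowing the Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Location-scale noise models (LSNMs) make it possible to tell cause from effect with observational data. Likelihood methods need a prior for the noise and can fail when it is wrong. Independence tests avoid the prior but are thought to need more data. We determine when this trade-off is real. For mechanisms of Hölder smoothness $s$ and known Gaussian noise, the smallest distance from the reversed model at which $N$ samples reveal the direction has order $N^{-2s/(4s+1)}$. For $s>1$, we attain this rate with an independence test that is not told the noise distribution. It has the optimal rate for smooth noise with exponential tails, and it controls the probability of a wrong direction for every noise distribution. For $s=1$ it attains the same exponent. For $s<1$, no method can combine these two properties. Thus robustness leaves the minimax exponent unchanged exactly when the mechanisms are at least Lipschitz.

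## 1 Introduction

The joint distribution of two variables determines their causal direction only under assumptions on how the effect is generated. A flexible choice is the location-scale noise model (LSNM)

$$Y:=f(X)+g(X)\,Z,\qquad X\perp\!\!\!\perp Z,\qquad g>0. \tag{1}$$

The usual approach fits (1) in both directions. Maximum likelihood (ML) then compares the fits under a prior for the noise, while independence testing (IT) compares the dependence between residual and putative cause.

Sun and Schulte [1] showed empirically that ML can do much worse than random guessing when its prior is wrong, and that IT remains accurate. They also found that ML needs fewer samples when its prior is right. They left open how to make IT more sample efficient and ML more robust. Behind both problems lies one question: *must a method that is safe under every noise distribution use more data than a method that knows the noise?*

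We answer this question in the minimax sense. Difficulty is measured by the *margin*, the total variation distance from the data distribution to the nearest reversed LSNM. Table 1 summarizes the answer.

**Table 1.** Order of the smallest margin at which the direction of a Gaussian LSNM with $s$-smooth mechanisms can be found from $N$ samples.

| | $s>1$ | $s=1$ | $s<1$ |
|---|---|---|---|
| Noise known | $N^{-2s/(4s+1)}$ | $N^{-2/5}$ | $N^{-2s/(4s+1)}$ |
| Safe under every noise | $N^{-2s/(4s+1)}$ | $N^{-2/5+o(1)}$ | at least $N^{-2s^2/(4s^2+1)-o(1)}$ |

Our contributions are these:

- Determine the minimax rate of cause-effect inference with known noise. It is faster than the rate at which $f$ can be estimated.
- Construct an IT method that attains this rate for $s>1$. Its error control needs no density, moments or other condition on the cause or the noise.
- Prove that for $s<1$, every method with the optimal rate under Gaussian noise reverses the direction of some identifiable model with nearly Gaussian noise.

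Sections 2 and 3 cover related works and definitions. Section 4 treats known noise, Section 5 gives the IT method, and Section 6 gives the impossibility result. Proofs are in the appendices.

## 2 Related works

*LSNM Identifiability.* Khemakhem et al. [2] treat Gaussian noise. Immer et al. [3] and Strobl and Lasko [4] show that reversible LSNMs must solve a differential equation. These are population results. Our bounds depend only on the margin, so they also apply close to non-identifiable models.

*Noise Misspecification.* Schultheiss and Bühlmann [5] and Sun and Schulte [1] exhibit failures of particular likelihood scores. Klippert and Marx [6] enlarge the prior to allow skewness. Our negative result applies to all methods.

*Statistical Guarantees.* Testing both directions, with an inconclusive outcome allowed, goes back at least to Hoyer et al. [7]. Consistency is known for additive noise [8, 9] and for some LSNM estimators [3]. Asymptotically valid tests are available for additive noise [10, 11] and for location-scale regression [12]. We know of no earlier minimax rate for the direction of a nonparametric LSNM.

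*Minimax Testing.* The exponent $2s/(4s+1)$ is Ingster's for one-dimensional signal detection [13]. Regression [14] and general independence testing of two real variables [15] have the slower $L^2$ rate $N^{-s/(2s+1)}$. Closest in spirit, Kotekal and Kundu [16] show that unknown noise can slow down testing for heteroscedasticity. We borrow Ingster's mixture method, split-sample estimation of squared norms [17], sparse grids [18] and moment matching [19]. The new ingredients are the residual checks of Section 5 and the construction of Section 6.

## 3 Preliminaries

### 3.1 Definition of the model classes

Write $\langle x\rangle=(1+x^2)^{1/2}$. With $r=\lceil s\rceil-1$, the $C^s$ norm is the maximum of the sup norms of $u,\dots,u^{(r)}$ and the $(s-r)$-Hölder constant of $u^{(r)}$. Thus $s=1$ means Lipschitz. For real $\kappa$, put

$$\|u\|_{s,\kappa}=\sup_x\,\langle x\rangle^{-\kappa}\|u\|_{C^s[x-1,x+1]}.$$

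Fix $s>0$ and $L\ge10$. We use three nested classes of distributions of the form (1).

- The **admissible** class $\mathcal A$ requires $\|f\|_{s,L},\|g\|_{s,L}\le L$ and $1/L\le g\le L$. The laws of $X$ and $Z$ are arbitrary.
- The **regular** class $\mathcal R\subset\mathcal A$ also requires densities $a$ of $X$ and $q$ of $Z$ with
$$\|\log a\|_{s,L}\le L,\qquad \|\log q\|_{5\lceil s\rceil+1,L}\le L,\qquad a(x),q(x)\le Le^{-|x|/L}.$$
- The **known-noise** class $\mathcal K_q\subset\mathcal R$ requires both $X$ and $Z$ to have a given density $q$ that meets all these conditions. We call such a $q$ a regular prior.

The standard Gaussian density $\varphi$ is a regular prior. So are logistic densities and finite Gaussian mixtures, for large enough $L$. The superscript $\leftarrow$ denotes a class with $X$ and $Y$ exchanged.

### 3.2 Problem definition: robust cause-effect inference

The **margin** of a forward model $P$ is

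$$\Delta(P)=\inf_Q\|P-Q\|_1 .$$

Here $\|\cdot\|_1$ is the total variation norm, and $Q$ ranges over all backward models $X=h(Y)+k(Y)Z$ with $Z\perp\!\!\!\perp Y$. The functions $h$ and $k>0$ need only be measurable.

A method sees $N$ independent observations and returns $\rightarrow$, $\leftarrow$ or *no conclusion*. Fix $\alpha\in(0,1/2)$. For classes $\mathcal W\subset\mathcal V$, let $\varepsilon_N(\mathcal V,\mathcal W)$ be the infimum of the $\varepsilon$ for which some method has the following two properties and their mirror images.

- **Safety.** Under every $P\in\mathcal V$, it returns $\leftarrow$ with probability at most $\alpha$.
- **Power.** Under every $P\in\mathcal W$ with $\Delta(P)\ge\varepsilon$, it returns $\rightarrow$ with probability at least $1-\alpha$.

This quantity is nondecreasing in both classes. A method that may trust the prior $q$ faces $\varepsilon_N(\mathcal K_q,\mathcal K_q)$. A method that must stay safe when the prior is wrong faces $\varepsilon_N(\mathcal A,\mathcal K_q)$. Their ratio is the price of robustness. Throughout,

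$$\rho_N=N^{-2s/(4s+1)}.$$

## 4 Cause-effect inference with known noise

**Theorem 4.1.** *For every $s>0$, $\varepsilon_N(\mathcal R,\mathcal R)\le C\rho_N$. Conversely, $\varepsilon_N(\mathcal K_q,\mathcal K_q)\ge c\rho_N$ for large $N$ if $q=\varphi$, or if $q$ is any regular prior and $s>1/4$.*

Appendix B contains the proof. The lower bound covers every method that is given both exogenous distributions, including correctly specified ML. Equivalently, margin $\Delta$ requires on the order of $\Delta^{-2-1/(2s)}$ samples.

## 5 Optimality of independence testing

### 5.1 The independence testing method

A test of the backward class $\mathcal A^\leftarrow$ at accuracy $\rho_N$ meets three obstacles. The functions $h$ and $k$ cannot in general be estimated that accurately. If the noise is rough, a tiny fitting error can create strong residual dependence. Finally, a general independence test is too slow even with exact residuals.

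However, the test needs power only when the backward direction is wrong. For a regular forward model, the anti-causal conditional moments are much smoother than $f$ and $g$, because $y$ enters the joint density only through $q$. We therefore fit a regression of low capacity, and check on fresh data that its residuals can be trusted. If a check fails, we retain the backward model, which is always safe.

Algorithm 1 outlines the test for $s>1$, with $D\asymp N^{2/(4s+1)}$. Appendix C specifies it for all $s$.

> **Algorithm 1** (test of the backward direction)
>
> 1. Retain the backward model if the sample has extreme values or too little spread.
> 2. On one third of the data, regress $X$ and $X^2$ on $O(D^{1/4})$ functions of $Y$. Obtain $\hat h$ and $\hat k$.
> 3. On the rest, estimate the fitting error. Retain the model if it exceeds $C_1\rho_N$.
> 4. Estimate a first-order Sobolev norm of the smoothed residual density. Retain the model if it exceeds $C_2$.
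> 5. Estimate the dependence of the residual on $Y$ along a sparse grid of dimension $O(D)$. Reject the model if it exceeds $C_3\rho_N$.

We run the test in both directions and return a direction if it is the only one retained.

### 5.2 Theoretical comparison between IT and ML

**Theorem 5.1.** *If $s>1$, this method achieves*

$$\varepsilon_N(\mathcal A,\mathcal R)\le C\rho_N .$$

*If $s\le1$, then for every $\gamma>0$ it can be tuned to achieve*

$$\varepsilon_N(\mathcal A,\mathcal R)\le C_\gamma N^{\gamma}\max\{N^{-2s^2/(4s+1)},\,N^{-s^2/(s+1)}\}.$$

*The method and the constants depend only on $s,L,\alpha$ and, in the second case, $\gamma$.*

For $s>1$, a single IT method thus matches the lower bound of Theorem 4.1 for every regular prior. One extra step also makes it consistent under irregular noise.

**Proposition 5.2.** *The method can be modified so that Theorem 5.1 still holds and, for every $P\in\mathcal A\setminus\mathcal A^\leftarrow$, it returns $\rightarrow$ with probability tending to one. The mirror statement holds too.*

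Both results are proved in Appendix C.

## 6 Limitation of all robust methods

A fitting error changes the residual density in proportion to the derivative of that density. In the anti-causal direction, this density inherits the smoothness of $f$, so its derivative is under control only for $s\ge1$. No other method can avoid this threshold.

**Theorem 6.1.** *Let $0<s<1$ and $\varepsilon=N^{-2s^2/(4s^2+1)}(\log N)^{-3}$. For large $N$ there are $P\in\mathcal K_\varphi$ with $\Delta(P)\ge c\varepsilon$, and a random $Q_\xi\in\mathcal A^\leftarrow$, such that*

$$\|P^{\otimes N}-\mathbb E\,Q_\xi^{\otimes N}\|_1\to0 .$$

*Each $Q_\xi$ has additive noise whose density is uniformly $1+o(1)$ times a Gaussian density. Almost surely, $Q_\xi$ admits no forward LSNM. In particular, $\varepsilon_N(\mathcal A,\mathcal K_\varphi)\ge c\varepsilon$.*

Appendix D contains the proof. The forward mechanism is $\varepsilon\sin(x/\delta)$ with $\delta=\varepsilon^{1/s}$. The backward model puts a ripple of the same period into its noise density, and shifts the phase of that ripple by a rough function of $y$. Shifts of size about $\delta$ suffice. When $s<1$, they are much smaller than the signal $\varepsilon$ that they imitate.

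Since $\varepsilon/\rho_N$ grows polynomially, the three theorems give our main conclusion.

**Corollary 6.2.** *The price $\varepsilon_N(\mathcal A,\mathcal K_\varphi)/\varepsilon_N(\mathcal K_\varphi,\mathcal K_\varphi)$ is bounded for $s>1$, is $N^{o(1)}$ for $s=1$, and is at least a positive power of $N$ for $s<1$. In the last case, any method with power at margin $C\rho_N$ on $\mathcal K_\varphi$ returns the wrong direction with probability at least $1-\alpha-o(1)$ on some identifiable admissible model.*

## 7 Conclusion and future work

For mechanisms smoother than Lipschitz, a correct noise prior improves the minimax sample size by at most a constant factor. For rougher mechanisms, optimal efficiency under Gaussian noise forces a method to fail under misspecification.

The comparison is a worst case at equal margin. A correct prior can still help on an individual distribution, since it rules out some backward models. For noise outside the regular class, such as uniform or Laplace noise, we prove safety and consistency but no rate. Open problems include rates for such noise, the exact robust exponent for $s<1$, and practical thresholds that adapt to $s$ and $L$.

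## References

[1] X. Sun and O. Schulte. Cause-effect inference in location-scale noise models: maximum likelihood vs. independence testing. NeurIPS, 2023.

[2] I. Khemakhem, R. Monti, R. Leech and A. Hyvärinen. Causal autoregressive flows. AISTATS, 2021.

[3] A. Immer, C. Schultheiss, J. Vogt, B. Schölkopf, P. Bühlmann and A. Marx. On the identifiability and estimation of causal location-scale noise models. ICML, 2023.

[4] E. Strobl and T. Lasko. Identifying patient-specific root causes with the heteroscedastic noise model. arXiv:2205.13085.

[5] C. Schultheiss and P. Bühlmann. On the pitfalls of Gaussian likelihood scoring for causal discovery. arXiv:2210.11104.

[6] D. Klippert and A. Marx. Skewness-robust causal discovery in location-scale noise models. arXiv:2511.14441.

[7] P. Hoyer, D. Janzing, J. Mooij, J. Peters and B. Schölkopf. Nonlinear causal discovery with additive noise models. NeurIPS, 2008.

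[8] S. Kpotufe, E. Sgouritsa, D. Janzing and B. Schölkopf. Consistency of causal inference under the additive noise model. ICML, 2014.

[9] J. Mooij, J. Peters, D. Janzing, J. Zscheischler and B. Schölkopf. Distinguishing cause from effect using observational data: methods and benchmarks. JMLR, 2016.

[10] Y. S. Wang, M. Kolar and M. Drton. Confidence sets for causal orderings. arXiv:2305.14506.

[11] J. Wornbard, Z. Shen, D. Meunier and A. Gretton. Semiparametrically efficient inference for kernel measures of noise heterogeneity. arXiv:2605.27526.

[12] M. Birke, N. Neumeyer and S. Volgushev. The independence process in conditional quantile location-scale models and an application to testing for monotonicity. arXiv:1609.07696.

[13] Yu. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer, 2003.

[14] C. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.

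[15] M. Albert, B. Laurent, A. Marrel and A. Meynaoui. Adaptive test of independence based on HSIC measures. Ann. Statist., 2022.

[16] S. Kotekal and S. Kundu. Optimal heteroskedasticity testing in nonparametric regression. arXiv:2310.12424.

[17] P. Bickel and Y. Ritov. Estimating integrated squared density derivatives. Sankhyā A, 1988.

[18] S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl., 1963.

[19] L. Wang, L. Brown, T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. Ann. Statist., 2008.

## Appendix A. Auxiliary lemmas

Constants $C,c>0$ depend only on $s,L,\alpha$, and on $\gamma$ or the fixed prior where these occur. They may change between lines. The symbol $\Lambda$ denotes a factor of the form $C(\log N)^C$. "With high probability" means with probability at least $1-\alpha/100$. We put $M=4\lceil s\rceil$, identify measures with their densities, and write $B_\#\mu$ for the image of $\mu$ under an increasing affine map $B$.

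We take $N$ large. For bounded $N$ the upper bounds hold for the method that never concludes, since $\Delta\le2$. To prove an upper bound, it suffices to give a test of the backward class with both error probabilities at most $\alpha/2$, and to run it in both directions.

**Lemma A.1 (estimating a norm).** *Let $U,U'$ be i.i.d. in a Hilbert space, with mean $\theta$ and covariance $\Sigma$. With high probability, the cross estimate $T=\max(U\cdot U',0)^{1/2}$ satisfies $|T-\|\theta\||\le C\|\Sigma\|_{\rm HS}^{1/2}$. If $U$ lies in a space of dimension $O(D)$ and every unit linear functional of $U$ has variance at most $v$, then $\|\Sigma\|_{\rm HS}\le Cv\sqrt D$.*

*Proof.* Put $w=\|\Sigma\|_{\rm HS}$. The variance of $U\cdot U'$ is $2\theta\cdot\Sigma\theta+w^2\le2w\|\theta\|^2+w^2$. Chebyshev's inequality gives $|T^2-\|\theta\|^2|\le C(\|\theta\|\sqrt w+w)$. Divide by $T+\|\theta\|$ if $\|\theta\|\ge\sqrt w$, and take square roots otherwise. For the last claim, all eigenvalues of $\Sigma$ are at most $v$. ∎

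For each integer $n$ with $|n|\le\sqrt J$, divide $[n,n+1)$ into $\lceil J/\langle n\rangle^2\rceil$ equal cells. Let $V_J^t$ consist of the functions that are polynomials of degree less than $t$ on each cell and vanish elsewhere. Its dimension is $O(J)$. Let $\mathsf T_J^t u\in V_J^t$ be the Taylor polynomial of $u$ at the left endpoint of each cell. Then

$$|u(x)-\mathsf T_J^tu(x)|\le CJ^{-t}\langle x\rangle^{\kappa+2t}\|u\|_{t,\kappa}. \tag{2}$$

On the cells this is Taylor's theorem, and elsewhere it holds because $\langle x\rangle^2\ge cJ$. The same proof applies to functions with values in a Banach space.

**Lemma A.2 (sparse grid).** *For each integer $D\ge1$ there are spaces $V$ and $S$ of compactly supported piecewise polynomials, in one and two variables, with*

$$\dim V\le CD^{1/4},\qquad \dim S\le CD,\qquad v(x,\cdot)\in V\ \text{ for all } v\in S,$$

*and the following property. If $\|\partial_y^iu(\cdot,y)\|_{s,\kappa_1}\le\langle y\rangle^{\kappa_2}$ for $0\le i\le M$, then some $v\in S$ satisfies*

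$$|u-v|\le C_{\kappa_1,\kappa_2}D^{-s}\langle x\rangle^{\kappa_1+2s}\langle y\rangle^{\kappa_2+2M}.$$

*Proof.* Let $u_l=\mathsf T^M_{2^l}u$, taken in $y$, and let $u_{-1}=0$. By (2),

$$\|(u-u_l)(\cdot,y)\|_{s,\kappa_1}\le C2^{-lM}\langle y\rangle^{\kappa_2+2M}.$$

Choose $l_*$ with $D^{1/4}\le2^{l_*}<2D^{1/4}$, and set

$$v=\sum_{l=0}^{l_*}\mathsf T^s_{\lceil D4^{-l}\rceil}(u_l-u_{l-1}),$$

where the operators now act in $x$. Apart from the stated weights, the error is at most $C2^{-l_*M}+C\sum_l2^{-lM}(D4^{-l})^{-s}\le CD^{-s}$. The function $v$ lies in a fixed space of dimension at most $C\sum_l2^l(D4^{-l}+1)\le CD$. Take $V=\sum_{l\le l_*}V^M_{2^l}$. ∎

**Lemma A.3 (anti-causal smoothness).** *For $P\in\mathcal R$, $0\le i\le M$ and every $m>0$,*

$$\|\partial_y^ip(\cdot,y)\|_{s,-m}\le C_m\langle y\rangle^{-m},\qquad \|\partial_y^ip(\cdot\mid y)\|_{s,-m}\le C_m\langle y\rangle^{C_m}.$$

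*Proof.* With $z=(y-f(x))/g(x)$, we have $\log p=\log a(x)-\log g(x)+\log q(z)$. By the chain rule, $\|\partial_y^i\log p(\cdot,y)\|_{C^s[x-1,x+1]}\le C\langle x\rangle^C\langle y\rangle^C$. Hence

$$\|\partial_y^ip(\cdot,y)\|_{C^s[x-1,x+1]}\le C\langle x\rangle^C\langle y\rangle^C\sup_{|x'-x|\le1}p(x',y). \tag{3}$$

The first claim follows from $p\le Ce^{-(|x|+|z|)/L}$ and $\langle y\rangle\le C\langle x\rangle^L\langle z\rangle$.

The function $\log p(\cdot\mid y)$ changes by at most one on an interval of length $c\langle x\rangle^{-C}\langle y\rangle^{-C}$ around $x$. Since the density integrates to one, $p(x\mid y)\le C\langle x\rangle^C\langle y\rangle^C$. Integrating over $x\in[0,1]$ gives $p_Y(y)\ge\exp(-C\langle y\rangle^C)$. Therefore $p(x\mid y)\le Ce^{-|x|/(2L)}$ once $|x|\ge C\langle y\rangle^C$. Together, these bounds give

$$p(x\mid y)\le C_m\langle y\rangle^{C_m}\langle x\rangle^{-m}.$$

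Dividing (3) by $p_Y(y)$ and integrating in $x$ now shows that $|p_Y^{(i)}|/p_Y\le C\langle y\rangle^C$. Leibniz's rule for $p(x,y)/p_Y(y)$ gives the second claim. ∎

## Appendix B. Proof for Theorem 4.1

Put $\rho=\rho_N$ and $D=\lceil\rho^{-1/s}\rceil$, so that $\sqrt D/N\asymp\rho^2$.

### B.1 Upper bound

Work in $L^2(\langle x\rangle^2\langle y\rangle^2dx\,dy)$, whose norm dominates a multiple of the $L^1$ norm. Take $V,S$ from Lemma A.2, and enlarge $S$ to contain $S_0=V\otimes V$. Let $S_1=S\ominus S_0$, and let $S_2$ be its mirror image. Then $S_1\subset V^\perp\otimes V$ and $S_2\subset V\otimes V^\perp$, so $S_2\perp S$. With $\Pi_i$ the projection onto $S_i$, define

$$\Gamma(P)=\operatorname{dist}(\Pi_0P,\mathcal R^\leftarrow)+\|\Pi_1P\|-\|\Pi_2P\|.$$

If $P\in\mathcal R$, Lemmas A.2 and A.3 give $\operatorname{dist}(P,S)\le C\rho$. Thus $\|\Pi_2P\|\le C\rho$ and $\|P-\Pi_0P\|\le\|\Pi_1P\|+C\rho$. It follows that $\Gamma(P)\ge c\Delta(P)-C\rho$. If $P\in\mathcal R^\leftarrow$, the mirror inequalities give $\Gamma(P)\le C\rho$.

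In both cases, the empirical coefficient along a unit vector $u$ is the sample mean of $\langle X\rangle^2\langle Y\rangle^2u(X,Y)$. Its variance is at most $C/N$ by Lemma A.3. Since $\dim S_0\le C\sqrt D$, these coefficients estimate $\Pi_0P$ within $C\rho$ with high probability. Lemma A.1, applied to two halves of the sample, does the same for the two norms. Reject when the estimate of $\Gamma$ exceeds a sufficiently large multiple of $\rho$. ∎

### B.2 Two lemmas for lower bounds

**Lemma B.1.** *Let $P$ be a positive density and $Q_\xi$ a random density. Let $W$ be a disjoint union of sets $W_j$, with $P(W^c),Q_\xi(W^c)\le N^{-2}$. Suppose that the restrictions $Q_\xi|_{W_j}$ are independent over even $j$, and also over odd $j$. Suppose that $\int_{W_j}(Q_\xi-P)^2/P\le b_j$ for constants $b_j$. Put*

$$\chi=\int_W\frac{(\mathbb EQ_\xi-P)^2}{P},\qquad d_N=N\chi+N^2\sum_jb_j^2 .$$

*If $d_N$ is bounded, then $\|\mathbb EQ_\xi^{\otimes N}-P^{\otimes N}\|_1\le(e^{d_N}-1)^{1/2}+o(1)$.*

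*Proof.* Let $\xi'$ be an independent copy, and let $I_j=\int_{W_j}(Q_\xi-P)(Q_{\xi'}-P)/P$. Then $|I_j|\le b_j$, $\sum\mathbb EI_j=\chi$, and $\int_WQ_\xi Q_{\xi'}/P\le1+N^{-2}+\sum I_j$. Separate even and odd indices by Cauchy–Schwarz, and apply Hoeffding's lemma. This gives

$$\int_{W^N}\frac{(\mathbb EQ_\xi^{\otimes N})^2}{P^{\otimes N}}\le e^{1/N}\,\mathbb E\,e^{N\sum I_j}\le e^{1/N+d_N}.$$

Both measures put mass at most $1/N$ outside $W^N$. Cauchy–Schwarz on $W^N$ finishes the proof. ∎

**Lemma B.2.** *Let $X$ and $Z$ have a fixed regular density $q$, and let $\varepsilon\to0$. Suppose that $f=\varepsilon u$, $|u|\le C$, $\int u^2q\ge c$ and $|g-1|\le C\varepsilon^2$. Suppose also that $\int u\,B_\#q=o(\varepsilon)$, uniformly on compact sets of increasing affine maps $B$. Then eventually $\Delta(P)\ge c\varepsilon$.*

*Proof.* Put $\ell=-q'/q$. Uniformly in $x$ and in bounded $y$, the conditional density of $X$ is

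$$P_y(x)=q(x)\{1+\varepsilon\ell(y)u(x)+O(\varepsilon^2)\}.$$

Choose a bounded interval $I_1$ on which $|\ell|\ge c_1>0$. Around a mode of $q$, choose a bounded interval $I_0$ on which $|\ell|\le c_2$, with $c_2$ a sufficiently small constant.

Let $Q$ be a backward LSNM with $d=\|P-Q\|_1\le\varepsilon$. Then $\int p_Y(y)\|P_y-Q_y\|_1dy\le2d$, and the $Q_y$ are affine images of each other. Hence there are $y\in I_1$, $y'\in I_0$ and $B$ with $\|P_y-B_\#P_{y'}\|_1\le Cd$. This implies $\|q-B_\#q\|_1\le C\varepsilon<1$, which confines $B$ to a fixed compact set. Integrating against $u$ gives

$$Cd\ge\Big|\int u\,(P_y-B_\#P_{y'})\Big|\ge(cc_1-Cc_2-o(1))\,\varepsilon .$$

The constants on the right do not depend on $c_2$, so $d\ge c\varepsilon$. ∎

### B.3 Lower bound

Let $\psi\ne0$ be smooth, supported in $(0,1)$, and orthogonal to polynomials of degree at most $\lceil s\rceil$. Put

$$\varepsilon=c_*\rho,\qquad u(x)=\sum_{j=0}^{D-1}\xi_j\psi(Dx-j),\qquad f=\varepsilon u.$$

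The $\xi_j$ are i.i.d. and take finitely many nonzero values. For small $c_*$ the mechanisms below are admissible. Taylor's theorem gives $\int u\,B_\#q=O(D^{-s-1})$, so Lemma B.2 gives margin at least $c\varepsilon$. We apply Lemma B.1 with reference density $q\otimes q$ and the strips $j/D\le x<(j+1)/D$. Only $D$ strips contribute.

*Regular $q$ and $s>1/4$.* Take random signs $\xi_j$, $g=1$ and $W=\{|y|\le(\log N)^2\}$. On $W$, for $|t|\le C\varepsilon$,

$$q(y-t)/q(y)=1+t\ell(y)+O(t^2\langle y\rangle^{2L}).$$

Thus $b_j\le C\varepsilon^2/D$ and $N\chi\le CN\varepsilon^4\to0$.

*Gaussian $q$ and any $s$.* On strip $j$, put $r=\varepsilon\psi(Dx-j)$ and $g=\sqrt{1-r^2}$. Elsewhere put $g=1$, and take $W=\mathbb R^2$. Mehler's formula gives the conditional density of $Y$ as

$$\varphi(y)\sum_{l\ge0}r^l\,\mathrm{He}_l(\xi_j)\mathrm{He}_l(y)/l! .$$

It also shows that $\sum_l2^{-l}\mathrm{He}_l(\xi_j)^2/l!$ is finite. Draw $\xi_j$ from the Gauss–Hermite rule with an even number $n$ of nodes. No node is zero, and $\mathbb E\,\mathrm{He}_l(\xi_j)=0$ for $1\le l<2n$. Orthogonality gives $b_j\le C\varepsilon^2/D$ and $\chi\le C\varepsilon^{4n}$. Fix $n$ so large that $N\chi\to0$.

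In both cases $d_N\le Cc_*^4+o(1)$. For small $c_*$, the forward mixture and its mirror image are both arbitrarily close to $(q\otimes q)^{\otimes N}$. No method can then return the correct direction under both with probability $1-\alpha>1/2$. ∎

## Appendix C. Proof for Theorem 5.1 and Proposition 5.2

Set

$$\rho=\max\{\rho_N,N^{-s/(s+1)}\},\qquad D=\lceil\rho^{-1/s}\rceil,\qquad \eta=\rho^{1/\min(s,1)}.$$

Note that $\rho=\rho_N$ for $s\ge1/2$. If $s>1$, put $\delta=\rho^{1/s}$ and define $\gamma>0$ by $\delta=\rho N^\gamma$. If $s\le1$, put $\delta=\rho N^\gamma$, with $\gamma$ small enough that $\delta$ is a negative power of $N$. Let $H=\max(1,\delta^{s-1})$. In all cases,

$$\frac{\sqrt D}{N}\le C\rho^2,\qquad \delta\ge\max(D^{-1},N^{-1/2}),\qquad H\rho\le\delta^s,\qquad \frac{\Lambda}{\eta N}=o(\delta^s). \tag{4}$$

The *null* is $\mathcal A^\leftarrow$ and the *alternative* is $\mathcal R$. We construct a test with power at margin $C\delta^s$, which proves the theorem.

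### C.1 Screening and binning

Choose a constant $\beta\in(0,1)$ so small that, for all admissible $h,k$, the map $(x,y)\mapsto(x-h(y))/k(y)$ sends the rectangles $[0,1]\times[0,\beta]$ and $[3,4]\times[0,\beta]$ to sets at least $1/L$ apart. Put $\tau=(\log N)^{2L+1}$. Retain the null unless

1. all $|X_i|$ and $|Y_i|$ are at most $\tau$;
2. the sample mean of $X^4+\langle Y\rangle^{4L}$ is at most $C_0$;
3. each rectangle contains at least $c_0N$ observations.

For suitable $C_0,c_0$, every alternative passes with high probability. This follows from its tail bounds and the lower bound for its density on compact sets.

Under the null, condition 1 forces $|Z_i|\le\Lambda$ for all $i$. Conditioning on this last event cannot decrease the rejection probability, and it yields an i.i.d. sample from another null model. We may therefore assume $|Z|\le\Lambda$. By Chebyshev's inequality, conditions 2 and 3 then hold together with probability $o(1)$ unless $\mathbb EZ^4\le C$ and $\operatorname{Var}Z\ge c$.

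After standardizing $Z$, it remains to treat null models with $\mathbb EZ=0$, $\mathbb EZ^2=1$ and

$$|Z|\le\Lambda,\qquad \mathbb EZ^4\le C,\qquad \|h\|_{s,L},\|k\|_{s,L}\le L_1,\qquad 1/L_1\le k\le L_1, \tag{5}$$

for a fixed constant $L_1$. Write $\nu$ for the law of $Z$.

Bin $Y$ into intervals $[y_j,y_j+\eta)$, where $y_j=j\eta$, and condition on the bin labels. If bin $j$ has $N_j$ observations, form groups $0,1,2$ of size $n_j=\lfloor N_j/3\rfloor$ in order of index. Put $w_j=n_j/N$, and use only bins with $n_j\ge1$. Screening and (4) imply that these bins have $|y_j|\le\tau+1$ and that $\sum_{|y_j|\le1}w_j\ge c_0/4$. We need only consider labels with these two properties. Given the labels, the observations are independent, and i.i.d. within each bin.

We use two large constants $\kappa$ and $\kappa'\ge\kappa+6L$. They are chosen to absorb the powers of $\langle y_j\rangle$ below, whose exponents depend only on $s$ and $L$.

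### C.2 First check: the fit

Let $m_j$ be the mean of $(X,X^2)$ in bin $j$, and let $m^{(i)}_j$ be its sample version in group $i$. Give sequences the squared norm $\sum_jw_j\langle y_j\rangle^{-\kappa}|u_j|^2$.

Let $F$ consist of the sequences obtained by evaluating pairs of functions in $V^M_{\lceil D^{1/4}\rceil}$ at the $y_j$. Let $F'$ be the sum of $F$ and the corresponding space for $V_D^s$. Put $\hat m=\Pi_Fm^{(0)}$. Let $T_1$ be the cross estimate formed from $\Pi_{F'}m^{(i)}-\hat m$, $i=1,2$. **Retain the null if $T_1>C_1\rho$.**

Under both hypotheses, the fourth moment of $X$ in bin $j$ is at most $C\langle y_j\rangle^\kappa$. Unit functionals of $m^{(i)}$ therefore have variance at most $C/N$. By Lemma A.1, with high probability given group $0$,

$$T_1=\|\Pi_{F'}(m-\hat m)\|+O(\rho). \tag{6}$$

*Alternative.* Lemma A.3 and (2) give $\operatorname{dist}(m,F)\le C\rho$. Hence $\mathbb E\|\hat m-m\|^2\le C\rho^2+CD^{1/4}/N\le C\rho^2$. Choose $C_1$ so that the check is passed with high probability.

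*Null.* The conditional moments are $(h,h^2+k^2)$. They vary by at most $C\rho\langle y_j\rangle^{2L}$ in bin $j$, so (2) gives $\operatorname{dist}(m,F')\le C\rho$. By (6), the null is retained with high probability unless $\|m-\hat m\|\le C\rho$.

From now on we also condition on group $0$, and under the null we assume this last bound. Let $\hat h_j$ be $\hat m_{j,1}$ clipped to $\pm L_1\langle y_j\rangle^L$. Let $\hat k_j^2$ be $\hat m_{j,2}-\hat h_j^2$ clipped to $[L_1^{-2},L_1^2]$. Let $\omega_j$ be proportional to $w_j\langle y_j\rangle^{-\kappa'}$, with sum one. Then

$$w_j\langle y_j\rangle^{-\kappa'}\le\omega_j\le Cw_j\langle y_j\rangle^{-\kappa'}. \tag{7}$$

Under the null, let $t_j$ be the supremum of $|h-\hat h_j|+|k-\hat k_j|$ on bin $j$. Clipping cannot increase the errors, so $t_j\le C\langle y_j\rangle^{3L}(|\hat m_j-m_j|+\rho)$. Therefore

$$\sum_j\omega_jt_j^2\le C\rho^2. \tag{8}$$

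### C.3 Second check: the residual density

Let $G_j$ be the law of the residual $(X-\hat h_j)/\hat k_j$ in bin $j$, and let $G_j^{(i)}$ be its empirical law in group $i$. Put $\bar G=\sum_j\omega_jG_j$.

Fix a real even Schwartz function $K$ whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $K_d=d^{-1}K(\cdot/d)$. Define Hilbert norms

$$|u|_0^2=\int\langle r\rangle^2u^2,\qquad |u|_1^2=\int\langle r\rangle^4(u^2+u'^2).$$

Convolution with $K_d$ is bounded in both norms, uniformly for $d\le1$. For every probability measure $\mu$ and $d\le1$,

$$\mu([r-d,r+d])\le Cd\,\langle r\rangle^{-2}|K_d*\mu|_1. \tag{9}$$

To see this, take a Schwartz function $J\ge0$ with $J\ge1$ on $[-1,1]$ and Fourier transform supported in $[-1,1]$. The left side of (9) is at most $d\,J_d*\mu(r)=d\,J_d*K_d*\mu(r)$. Now use the Sobolev inequality $|u(r)|\le C\langle r\rangle^{-2}|u|_1$.

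Put $\delta_i=\delta(2L_1^2)^{-i}$ and $l=\lceil2/\gamma\rceil+2$. Let $T_2$ be the cross estimate of $\theta_2=|K_{\delta_l}*\bar G|_1$ formed from $\sum_j\omega_jK_{\delta_l}*G_j^{(i)}$, $i=1,2$. **Retain the null if $T_2>C_2H$.**

We first bound the error of $T_2$. Put $\Phi_r=K_{\delta_l}(\cdot-r)$, and let $R,R'$ be independent with law $\bar G$. By (7), the covariance satisfies $\Sigma\preceq(C/N)\,\mathbb E\,\Phi_R\otimes\Phi_R$. Since $K$ is Schwartz,

$$|\Phi_r\cdot\Phi_{r'}|\le C\delta^{-3}\langle r\rangle^4\langle(r-r')/\delta\rangle^{-1}.$$

Inequality (9) gives $\mathbb E\langle(r-R')/\delta\rangle^{-2}\le C\delta\theta_2$ for all $r$. Also $\mathbb E\langle R\rangle^8\le\Lambda$, by (5) or Lemma A.3. Using (4), we get

$$\|\Sigma\|_{\rm HS}\le\frac CN\big(\mathbb E(\Phi_R\cdot\Phi_{R'})^2\big)^{1/2}\le\frac{\Lambda\sqrt{\theta_2}}{N\delta^{5/2}}\le\Lambda(\rho/\delta)^2\sqrt{\theta_2}.$$

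Since $\rho/\delta=N^{-\gamma}$, it follows that $|T_2-\theta_2|\le o(1)(1+\theta_2)$ with high probability.

*Alternative.* Lemma A.3 and the clipping bounds give

$$\|G_j\|_{s,-3}\le C\langle y_j\rangle^C. \tag{10}$$

Hence $|K_{\delta_l}*G_j|_1\le CH\langle y_j\rangle^C$. For $s\ge1$, this follows by putting the derivative on $G_j$. For $s<1$, put it on the kernel and use $\int K'=0$. Thus $\theta_2\le CH$, and we choose $C_2$ so that the check is passed with high probability.

*Null.* The null is retained with high probability unless $\theta_2\le CH$. We assume this bound from now on.

### C.4 The checks control the unknown noise

Fitting errors blur the residuals, and so could hide roughness of $\nu$. The next lemma rules this out at the scale we need.

**Lemma C.1.** *Under the null, (8) and $\theta_2\le CH$ imply*

$$|K_\delta*(G_j-\nu)|_0\le CHt_j,\qquad (|K_\delta|*G_j)(r)\le CH\langle y_j\rangle^{2L}\langle r\rangle^{-2}.$$

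*Proof.* The law $G_j$ is a mixture of laws $B_\#\nu$, where $B(z)=b+\sigma z$ satisfies

$$L_1^{-2}\le\sigma\le L_1^2,\qquad |b|\le C\langle y_j\rangle^L,\qquad |b|+|\sigma-1|\le Ct_j.$$

For such $B$,

$$|B_\#u-u|_0\le Ct_j|u|_1. \tag{11}$$

If $|b|\le1$, this follows by differentiating $\sigma^{-1}u((r-b)/\sigma)$ along the segment from $(0,1)$ to $(b,\sigma)$. If $|b|>1$, use $|B_\#u|_0\le C|b|\,|u|_0$.

Put $\nu_i=K_{\delta_i}*\nu$ and $z_i=|\nu_i|_1$. Since $\sigma\le L_1^2$, comparing Fourier transforms gives

$$K_{\delta_i}*(B_\#\nu-\nu)=K_{\delta_i}*(B_\#\nu_{i+1}-\nu_{i+1}). \tag{12}$$

The measure $B_\#\nu-\nu$ is supported in an interval $[-\Lambda,\Lambda]$. Points at distance more than one from this interval contribute $o(1)$ to the $|\cdot|_1$ norm of (12), because $K$ is Schwartz. At the other points the weight is polylogarithmic, and differentiating the kernel costs a factor $C/\delta$. Thus, by (11), for $i<l$,

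$$|K_{\delta_i}*(B_\#\nu-\nu)|_1\le\Lambda\delta^{-1}t_jz_{i+1}+o(1).$$

Also $K_{\delta_i}*\bar G=K_{\delta_i}*K_{\delta_l}*\bar G$ has norm at most $CH$. Averaging over $B$ and $j$, and using (8), we obtain

$$z_i\le CH+\Lambda(\rho/\delta)z_{i+1}\le CH+N^{-\gamma/2}z_{i+1}.$$

The support bound on $\nu$ gives $z_l\le\Lambda\delta^{-3/2}\le N$. Since $(l-1)\gamma/2\ge1$, iteration yields $z_1\le CH$.

The first claim now follows from (11) and (12) with $i=0$. For the second, apply (9) to $\nu$ with $d=\delta_1$. Taking affine images and mixtures gives $G_j([r-\delta,r+\delta])\le CH\delta\langle y_j\rangle^{2L}\langle r\rangle^{-2}$. Sum this over intervals against the rapidly decreasing function $|K_\delta|$. ∎

### C.5 The independence test

Give sequences of functions the squared norm $\|u\|^2=\sum_j\omega_j|u_j|_0^2$. The centering map $(\mathsf Cu)_j=u_j-\sum_i\omega_iu_i$ is the projection orthogonal to constant sequences. With $S$ from Lemma A.2, define

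$$\tilde S=\Big\{\big(r\mapsto\hat k_j\,v(\hat h_j+\hat k_jr,\,y_j)\big)_j:\ v\in S\Big\},\qquad E=\mathsf C\tilde S.$$

Then $\dim E\le CD$. Let $T_3$ be the cross estimate of $\theta_3=\|\Pi_E(K_\delta*G_j)_j\|$ formed from $\Pi_E(K_\delta*G_j^{(i)})_j$, $i=1,2$. **Reject the null if all checks were passed and $T_3>C_3\delta^s$.**

*Sampling error.* By Cauchy–Schwarz, the variance along a unit vector $u\in E$ is at most

$$C\sum_j\frac{\omega_j^2}{n_j}\int\langle r\rangle^4u_j(r)^2\,(|K_\delta|*G_j)(r)\,dr\le\frac{CH}N.$$

Here we used (7), with Lemma C.1 under the null and (10) under the alternative. Lemma A.1 and (4) give $|T_3-\theta_3|\le C\sqrt H\rho\le C\delta^s$ with high probability.

*Null.* The constant sequence $K_\delta*\nu$ is orthogonal to $E$. Lemma C.1 and (8) therefore give

$$\theta_3\le\|(K_\delta*(G_j-\nu))_j\|\le CH\rho\le C\delta^s.$$

Choose $C_3$ so that the null is retained with high probability. Together with the earlier cases, this bounds the rejection probability by $\alpha/2$ on all of $\mathcal A^\leftarrow$.

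*Alternative.* Write $G=(G_j)_j$. The kernel has integral one and all its higher moments vanish, so (10) gives $\|(K_\delta*G_j)_j-G\|\le C\delta^s$. By Lemma A.3, averaging $p(x\mid y)$ over bin $j$ changes it by at most $C\eta\langle y_j\rangle^C\langle x\rangle^{-3}$. Lemma A.2, applied to $p(x\mid y)$, then gives $\operatorname{dist}(G,\tilde S)\le C\rho$. Hence $\operatorname{dist}(\mathsf CG,E)\le C\rho$. As $\Pi_EG=\Pi_E\mathsf CG$,

$$\theta_3\ge\|\mathsf CG\|-C\delta^s. \tag{13}$$

It remains to compare $\|\mathsf CG\|$ with the margin. Let $p_j$ be the probability of bin $j$, and call the bin heavy if $p_j\ge(\log N)^2/N$. By Chernoff's bound, with probability $1-o(1)$ all heavy bins have $p_j\le12w_j$. The other bins have total probability at most $\Lambda/(\eta N)+P(|Y|>\tau)=o(\delta^s)$.

Define a backward LSNM $Q$ with the true law of $Y$ and noise law $\bar G$. Use location $\hat h_j$ and scale $\hat k_j$ on heavy bins, and location $0$ and scale $1$ elsewhere. Then

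$$\Delta(P)\le\|P-Q\|_1\le C\sum_{j\ \rm heavy}p_j|G_j-\bar G|_0+C\delta^s\le C\|\mathsf CG\|+C\delta^s.$$

The last step uses Cauchy–Schwarz, (7), and $\sum_jp_j\langle y_j\rangle^{\kappa'}\le C$.

With (13), we get $T_3\ge c\Delta(P)-C\delta^s$ with high probability. By a union bound over the checks, the test rejects with probability at least $1-\alpha/2$ once $\Delta(P)$ exceeds a large multiple of $\delta^s$. This proves Theorem 5.1. ∎

### C.6 Proof for Proposition 5.2

Call a class compatible if it contains a law whose distribution function is uniformly within $(\log N)/\sqrt N$ of the empirical one. If exactly one of $\mathcal A$ and $\mathcal A^\leftarrow$ is compatible, return its direction. Otherwise run the method above with $\alpha/2$ in place of $\alpha$. By the Vapnik–Chervonenkis inequality, the true class is compatible with probability $1-o(1)$, uniformly. Theorem 5.1 is therefore preserved.

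For consistency, it suffices to show that $\mathcal A^\leftarrow$ is weakly closed. Let $Q_n\in\mathcal A^\leftarrow$ converge weakly to $P$. By Arzelà–Ascoli, a subsequence of the mechanisms $(h_n,k_n)$ converges locally uniformly to an admissible pair $(h,k)$. Along it, the law of $(Y,(X-h_n(Y))/k_n(Y))$ under $Q_n$ converges weakly to the law of $(Y,(X-h(Y))/k(Y))$ under $P$. Weak limits of product laws are product laws, so $P\in\mathcal A^\leftarrow$. ∎

## Appendix D. Proof for Theorem 6.1

In this appendix, put

$$T=\log N,\qquad \delta=\varepsilon^{1/s},\qquad \sigma=\delta T,\qquad \lambda=\varepsilon T^2,\qquad \eta=(\delta T^3)^{1/s}.$$

Write $\varphi_v$ for the $N(0,v^2)$ density and $\Phi$ for the standard normal distribution function.

**The forward model.** Let $P$ be given by $Y=\varepsilon\sin(X/\delta)+Z$, with $X$ and $Z$ standard Gaussian. The mechanism has $C^s$ norm at most $2$, so $P\in\mathcal K_\varphi$. Lemma B.2 gives $\Delta(P)\ge c\varepsilon$.

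Let $\bar q(y)$ be the average of $\varphi(y-\varepsilon\sin u)$ over a period in $u$, and put $e_y(u)=\varphi(y-\varepsilon\sin u)/\bar q(y)$. Then

$$P(x,y)=\bar q(y)\,\varphi(x)\,e_y(x/\delta).$$

**Factoring the ripple.** Let $|y|\le T$ and write $e_y(u)=\sum_jc_j(y)e^{iju}$, where $c_0=1$. On the strip $|\operatorname{Im}u|\le\log(1/(\varepsilon T))$, we have $|\varepsilon\sin u|\le1/T$. Both $e_y$ and $\partial_ye_y$ are therefore bounded there by a constant. Shifting the contour gives $|c_j(y)|+|c_j'(y)|\le C(\varepsilon T)^{|j|}$. Define the real periodic functions

$$n(u)=\sum_j\lambda^{|j|}e^{iju},\qquad m_y(u)=\sum_jc_j(y)\lambda^{-|j|}e^{iju}.$$

They have mean one, and their normalized periodic convolution is $e_y$. Moreover,

$$n=1+O(\lambda),\qquad m_y=1+O(1/T),\qquad \partial_ym_y=O(1/T).$$

Define probability densities

$$\nu(x)\propto\varphi_{\sqrt{1-\sigma^2}}(x)\,n(x/\delta),\qquad \pi_y(b)\propto\varphi_\sigma(b)\,m_y(b/\delta).$$

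A Gaussian of variance at least $T^2/2$, reduced modulo $2\pi$, has density $1+O(e^{-T^2/4})$ relative to the uniform law. This follows from its Fourier series. In particular, both normalizing constants are $1+O(e^{-T^2/4})$.

The product $\varphi_{\sqrt{1-\sigma^2}}(x-b)\varphi_\sigma(b)$ equals $\varphi(x)$ times the $N(\sigma^2x,\sigma^2(1-\sigma^2))$ density at $b$. Applying the same fact to $b/\delta$ gives, uniformly in $x$,

$$(\nu*\pi_y)(x)=\varphi(x)\,e_y(x/\delta)\,\{1+O(e^{-T^2/4})\}. \tag{14}$$

Thus, up to this error, $P$ is a mixture of small shifts of a single noise density.

**A continuous random shift.** Let $\Psi_y$ be the increasing map that sends $N(0,1)$ to the law of $b/\sigma$ under $\pi_y$. This law has density $\varphi\tilde m_y$, with $1/2\le\tilde m_y\le2$ and $|\partial_y\tilde m_y|\le C$. We claim that $\Psi_y(z)$ is Lipschitz in $(y,z)$ with a bounded constant.

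For $v=\Psi_y(z)$, we have $\Phi(z)\le2\Phi(v)$ and $1-\Phi(z)\le2(1-\Phi(v))$. The function $\varphi\circ\Phi^{-1}$ is concave and vanishes at $0$ and $1$. Hence $\varphi(z)\le2\varphi(v)$, and $\partial_z\Psi_y\le4$. The $y$-derivative of the target distribution function at $v$ is bounded by $C\min(\Phi(v),1-\Phi(v))\le C\varphi(v)$. Hence $|\partial_y\Psi_y|\le C$, which proves the claim. The median $\Psi_y(0)$ is also bounded.

Let $\zeta(t)=\cos(\pi t/2)\mathbf 1_{\{|t|\le1\}}$, so that $\sum_j\zeta(t-j)^2=1$. Let the $\xi_j$ be independent standard Gaussians conditioned on $|\xi_j|\le T$. For $|y|\le T$, set

$$h_\xi(y)=\sigma\,\Psi_y\Big(\sum_j\xi_j\,\zeta(y/\eta-j)\Big),$$

and extend $h_\xi$ continuously by constants. Then $|h_\xi|\le C\delta T^2$, and its Lipschitz constant is at most $C\delta T^2/\eta$. Its $s$-Hölder constant is therefore at most $C\delta T^2\eta^{-s}=C/T$. So the model

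$$Q_\xi:\qquad Y\sim\bar q,\qquad X=h_\xi(Y)+Z,\qquad Z\sim\nu$$

belongs to $\mathcal A^\leftarrow$. Its noise density is $1+O(\lambda)$ times a Gaussian density.

**Indistinguishability.** Apply Lemma B.1 with $W=[-T,T]^2$ and $W_j=W\cap\{j\eta\le y<(j+1)\eta\}$. Gaussian tails give the required bounds outside $W$. On $W_j$, the density $Q_\xi$ depends only on $\xi_j$ and $\xi_{j+1}$, which gives the required independence. On $W$,

$$\frac{Q_\xi(x,y)}{P(x,y)}=\frac{\nu(x-h_\xi(y))}{\varphi(x)\,e_y(x/\delta)}=1+O(\lambda+\delta T^3)=1+O(\lambda),$$

where the last step uses $s<1$. We may thus take $b_j=C\lambda^2P(W_j)$. Since $P(W_j)\le\eta$,

$$N^2\sum_jb_j^2\le CN^2\lambda^4\eta=CN^2\varepsilon^{4+1/s^2}T^{8+3/s}\le CT^{-4}.$$

Without truncation of the $\xi_j$, the variable $h_\xi(y)$ would have exactly the law $\pi_y$. It involves at most two of them, so truncation changes its law by $O(e^{-T^2/2})$ in total variation. By (14), $\int_W|\mathbb EQ_\xi-P|\le Ce^{-T^2/4}$. The ratio $\mathbb EQ_\xi/P$ is bounded on $W$, so $N\chi\to0$. Lemma B.1 now gives $\|P^{\otimes N}-\mathbb EQ_\xi^{\otimes N}\|_1\to0$.

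**Identifiability.** For $y>T$, the density $Q_\xi(y\mid x)$ is a positive multiple of $\bar q(y)$. Suppose that $Q_\xi$ is also a forward LSNM. Then almost any two of these conditional laws are related by an increasing affine map $B$. So $B_\#\bar q$ is proportional to $\bar q$ on a half-line. Both are real analytic probability densities, so they are equal, and $B$ is the identity. This makes $X$ and $Y$ independent, so $h_\xi$ is constant. That event has probability zero.

Finally, a method with power at margin $c\varepsilon$ returns $\rightarrow$ under $P$ with probability at least $1-\alpha$. It must then return $\rightarrow$ under some identifiable $Q_\xi$ with probability at least $1-\alpha-o(1)>\alpha$. Such a method is not safe on $\mathcal A^\leftarrow$. ∎
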